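# A Discreteness Result for Least Favorable Priors of Layered Experiments with Finitely Many Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Numerical computations of least favorable priors under Kullback Leibler loss regularly produce finitely many atoms. For one real parameter this is usually explained by analyticity, but with several parameters an analytic risk function can be maximal along a whole curve. We prove that this never happens for compact *layered* experiments on a finite observation space. These are described by finitely many layers of polynomial equations and inequalities, each layer being linked to the next only through exponentials, with the probabilities in the last layer. The class contains all compact semialgebraic models, exponential families with a continuous semialgebraic parametrization over a compact set, and feed-forward classifiers of any depth with finitely many inputs and compact semialgebraic constraints on each layer of weights. For every sample size $n$, one set of $O(n^D)$ distributions supports all least favorable priors, where $D$ is the dimension of the Zariski closure of the model. The corresponding statement holds for prediction. No genericity, smoothness or uniqueness is assumed. Finally, we show that analyticity cannot replace the layer condition: for every $n$ there is an analytic family on three outcomes with a least favorable prior without atoms.

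## 1 Introduction

A statistician who knows only that the true distribution belongs to a family $\mathcal P$ may guard against the worst case by using the Bayes strategy of a least favorable prior. The shape of such a prior depends on the loss. Here the loss is the Kullback Leibler distance

$$\mathbb K(P,Q):=\sum_i p_i\log\frac{p_i}{q_i}$$

between distributions on a finite set. The minimal Bayes risk of a prior is then Lindley's information rate [Lin56], and the least favorable priors are those which achieve the capacity $\mathcal C$ of the experiment.

In 1997 J. Krob and H.R. Scholl [KS97] proved a minimax theorem for this loss, see also [Hau97]. All least favorable priors for $n$ observations have the same mixture $Q^*$, and they are concentrated on the maximum points of

$$\kappa(P):=\mathbb K(P^n,Q^*),\qquad P\in\mathcal P .$$

Geometrically, these are the points where the experiment touches its smallest enclosing Kullback Leibler sphere. For three one-parameter families, Krob and Scholl observed numerically that the points of contact are isolated, so that *all* least favorable priors are discrete. This is in contrast with the large sample limit, which for regular families is Jeffreys' prior [CB94], [Sch98].

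Two explanations of discreteness are known. The first is the identity theorem: a nonconstant analytic function of one variable has isolated maxima. For results on one-parameter families see [Smi71], [BBM89], [Zha94] and, for the Binomial family, [FBZ+26]. In higher dimensions the identity theorem shows only that the support is thin, compare [CHK05]. It leaves room for curves and surfaces. The second explanation is Carathéodory's theorem. On a finite observation space it yields *some* least favorable prior with finite support, see [Wit80] and, for the multinomial family, [KYW23]. It says nothing about the other least favorable priors or about the maximum points of $\kappa$.

Nevertheless, discreteness in several dimensions is widely relied on. Mattingly, Transtrum, Abbott and Machta [MTAM18] base a method of model selection on it. They argue from analyticity and name continuous symmetries as the exception. Gao, Ramesh and Chaudhari [GRC22] use it to compute priors for deep networks, under the assumption that the optimal prior is unique.

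We prove discreteness in every dimension for the compact *layered* experiments on a finite observation space. Roughly speaking, such a model may impose polynomial conditions on the probabilities, on logarithmic quantities such as natural parameters, and so on through finitely many scales, but no single condition may mix two scales. For these experiments $\kappa$ has at most $cn^D$ maximum points. Here $D$ is the dimension of the Zariski closure of $\mathcal P$, and $c$ depends only on $\mathcal P$. As far as we know, finiteness is new already for the multinomial family with three or more outcomes.

The reason for discreteness is that the entropy multiplies $p_i$ by $\log p_i$, and so mixes two scales, while the model does not. In the next section we turn this into a proof. We suppose that there is an arc of maximum points and read the Lagrange conditions along it as identities between formal differentials. A lemma of Ax then forces the Fisher information along the arc to vanish. The last section gives examples. It also shows that one equation mixing two scales can destroy the conclusion, even though the experiment is analytic and its observation space is finite.

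## 2 The Support of Least Favorable Priors

Let $X=\{1,\dots,m\}$. We regard $\mathrm{Prob}X$ as the unit simplex in $\mathbb R^m$ and write $P=(p_1,\dots,p_m)$. We use the conventions $0\log0=0$ and $0\cdot\infty=0$. It costs nothing to let the statistician see $k\ge0$ observations before predicting the next $n\ge1$.

**Definition 1:** *A* **compact experiment** *is a nonempty compact set $\mathcal P\subseteq\mathrm{Prob}X$. A* **strategy** *$Q$ assigns a distribution $Q(\cdot|a)$ on $X^n$ to each $a\in X^k$. Its* **risk** *is*

$$\kappa_Q(P):=\sum_{a\in X^k}P^k(a)\,\mathbb K\big(P^n,Q(\cdot|a)\big).$$

*For a prior $\varphi\in\mathrm{Prob}\mathcal P$ put $\mathcal I(\varphi):=\min_Q\int\kappa_Q\,d\varphi$. The* **capacity** *is $\mathcal C:=\sup_\varphi\mathcal I(\varphi)$, and priors attaining it are called* **least favorable**.

For $k=0$ this is the setting of [KS97] for $n$ independent observations. For $k>0$ the least favorable priors are Komaki's latent information priors [Kom11].

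We place priors on distributions rather than on parameters. If $\theta\mapsto P_\theta$ is a continuous map from a compact set onto $\mathcal P$, then a prior on the parameters is least favorable exactly when its image on $\mathcal P$ is. Finite support on $\mathcal P$ thus means support on finitely many fibers of this map, and finite support in the usual sense if the fibers are finite.

Recall that a set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial equations and inequalities with real coefficients.

**Definition 2:** *A* **layered system** *consists of*

1. *semialgebraic sets $S_s\subseteq\mathbb R^{N_s}$ for $s=0,\dots,L$, where $L\ge0$; the space $\mathbb R^{N_s}$ is called layer $s$;*
2. *disjoint finite sets $J_0,\dots,J_{L-1}$ of* **links**, *where a link $j\in J_s$ names a coordinate $y_j$ of layer $s$ and a coordinate $z_j$ of layer $s+1$;*
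3. *coordinates $p_1,\dots,p_m$ of the last layer $L$.*

*Its solution set is*

$$\mathcal S:=\{x=(x_0,\dots,x_L)\in S_0\times\dots\times S_L:\ z_j=e^{y_j}\text{ for all links }j\}.$$

*A set $\mathcal P\subseteq\mathrm{Prob}X$ is* **layered** *if it is the image of such a set $\mathcal S$ under $P=(p_1,\dots,p_m)$. Its* **algebraic dimension** *$D$ is the dimension of its Zariski closure.*

We always have $D\le m-1$. The case $L=0$ gives the semialgebraic experiments, for which $D$ is the ordinary dimension. Further examples are given in section 3.

The first lemma is a form of the minimax theorem, compare [KS97] and [Kom11]. We include its short proof.

**Lemma 1:** *Let $\mathcal P$ be a compact experiment. Least favorable priors exist, and there is a strategy $Q^*$ whose risk $\kappa:=\kappa_{Q^*}$ has the following properties.*

1. *The maximum of $\kappa$ on $\mathcal P$ is $\mathcal C$.*
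2. *There is a polynomial $E$ of degree at most $k+n$ such that $\kappa(P)=n\big(\sum_ip_i\log p_i+E(P)\big)$ on $\mathcal P$.*
3. *A prior $\varphi$ is least favorable if and only if it is concentrated on $Z:=\{P\in\mathcal P:\kappa(P)=\mathcal C\}$ and*

$$\int P^k(a)\big(P^n(b)-Q^*(b|a)\big)\,\varphi(dP)=0\qquad\text{for all }a\in X^k,\ b\in X^n.\tag{1}$$

**Proof:** The Bayes strategies of $\varphi$ are the conditional distributions of the mixture $\int P^{k+n}d\varphi$. Thus (1) says that $Q^*$ is Bayes for $\varphi$. With $H$ denoting entropy,

$$\mathcal I(\varphi)=H\Big(\int P^{k+n}d\varphi\Big)-H\Big(\int P^kd\varphi\Big)-n\int H(P)\,d\varphi .$$

This is weakly continuous in $\varphi$, so the capacity is attained.

Consider the continuous functions on $\mathcal P$ which majorize the risk of some strictly positive strategy. They form a convex set, since the risk is convex in $Q$. Suppose that for some $C'>\mathcal C$ this set misses the open convex set $\{g:\max g<C'\}$. By the theorems of Hahn–Banach and Riesz there is then a prior $\varphi$ with $\int\kappa_Q\,d\varphi\ge C'$ for all strictly positive $Q$. Mixing a strategy with the uniform one, with weight $\varepsilon$ on the latter, raises its risk by at most $-\log(1-\varepsilon)$. Hence $\mathcal I(\varphi)\ge C'$, which is impossible.

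So there are strategies whose maximal risk is arbitrarily close to $\mathcal C$. By lower semicontinuity, a limit point $Q^*$ of them has $\kappa\le\mathcal C$. For every prior,

$$\mathcal I(\varphi)\le\int\kappa\,d\varphi\le\mathcal C,\tag{2}$$

and the cases of equality give statements 1 and 3.

Since $\kappa$ is finite, $Q^*(b|a)>0$ for every pair $(a,b)$ that has positive probability under some $P\in\mathcal P$. Summing over these pairs, we may take $E(P):=-\frac1n\sum P^k(a)P^n(b)\log Q^*(b|a)$. ■

We know nothing about the coefficients of $E$, since they depend on the solution of the minimax problem. A result for generic $E$ would therefore not help. We need a result for every $E$, and the next three lemmas prepare it.

Let $T$ be an open interval, and let $\mathcal M$ be the field of quotients of real analytic functions on $T$. Let $\Omega$ be the $\mathcal M$-vector space of Kähler differentials of $\mathcal M$ over $\mathbb R$. It is generated by symbols $df$, $f\in\mathcal M$, subject only to

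$$d(f+g)=df+dg,\qquad d(fg)=f\,dg+g\,df,\qquad dc=0\quad(c\in\mathbb R).$$

So the chain rule holds for polynomials. It is not imposed for the exponential function.

Let $\Lambda$ be the space of real analytic functions on $T$ modulo constants, regarded as a vector space over $\mathbb Q$. Put $V:=\mathcal M\otimes_{\mathbb Q}\Lambda$ and define $\mathcal M$-linear maps $A,B:V\to\Omega$ by

$$A(f\otimes y):=f\,dy,\qquad B(f\otimes y):=f\,\frac{d(e^y)}{e^y}.$$

Both expressions are additive in $y$ and vanish for constant $y$, so the maps are well defined.

The following lemma is the core of Ax's proof of the functional form of Schanuel's conjecture [Ax71]. We recall how it follows from this fact ([Ros76], Proposition 4): *let $K_0\subseteq K$ be fields of characteristic zero, let $c_1,\dots,c_q\in K_0$ be linearly independent over $\mathbb Q$, and let $u_1,\dots,u_q\in K^\times$ and $v\in K$. If $\sum c_\alpha\,du_\alpha/u_\alpha=dv$ in the Kähler differentials of $K$ over $K_0$, then all $u_\alpha$ are algebraic over $K_0$.*

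**Lemma 2 (Ax):** *The map $B-A$ is injective.*

**Proof:** Let $y_1,\dots,y_r$ be linearly independent in $\Lambda$, and put $z_i:=e^{y_i}$ and $\omega_i:=dz_i/z_i-dy_i$. We must show that the $\omega_i$ are linearly independent over $\mathcal M$. If they are not, take a relation $\sum f_i\omega_i=0$ with as few nonzero coefficients as possible, one of them being $1$.

Differentiation on $T$ extends to $\Omega$ as the Lie derivative $f\,dg\mapsto f'\,dg+f\,d(g')$. This sends $\omega_i$ to $d(z_i'/z_i-y_i')=0$. Hence $\sum f_i'\omega_i=0$, and by minimality all $f_i$ are real constants.

Write $f_i=\sum_\alpha n_{i\alpha}c_\alpha$ with integers $n_{i\alpha}$ and rationally independent reals $c_\alpha$. Put $u_\alpha:=\prod_iz_i^{n_{i\alpha}}$. The relation becomes $\sum c_\alpha\,du_\alpha/u_\alpha=d(\sum f_iy_i)$. So each $u_\alpha$ is algebraic over $\mathbb R$, and thus constant. Then each $\sum_in_{i\alpha}y_i$ is constant, so all $n_{i\alpha}$ vanish. This is a contradiction. ■

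The next lemma allows us to treat any number of layers.

**Lemma 3:** *Let $\tau_0,\dots,\tau_L\in V$ satisfy*

$$A\tau_0=0,\qquad A\tau_s=B\tau_{s-1}\quad(1\le s\le L),\qquad B\tau_L=0.\tag{3}$$

*Then all $\tau_s$ vanish.*

**Proof:** Put $\sigma_s:=\tau_0+\dots+\tau_s$. Adding the equations gives $A\sigma_L=B\sigma_L$, so $\sigma_L=0$ by lemma 2. This settles the case $L=0$. For $L\ge1$ we have $A\sigma_0=0$, $A\sigma_s=B\sigma_{s-1}$ and $B\sigma_{L-1}=-B\tau_L=0$. Thus $\sigma_0,\dots,\sigma_{L-1}$ satisfy (3) with $L-1$ in place of $L$, and they vanish by induction. ■

We also need the standard fact that an analytic arc passes generically through smooth points of its Zariski closure. We use it in the following form.

**Lemma 4:** *Let $\xi:T\to\mathbb R^N$ be analytic, and let $\mathcal F$ be a finite set of polynomials on $\mathbb R^N$. There is a finite, possibly empty, set $\mathcal G$ of polynomials vanishing along $\xi$ with the following properties.*

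1. *The vectors $\nabla g(\xi)\in\mathcal M^N$, $g\in\mathcal G$, are linearly independent over $\mathcal M$.*
2. *For all $t$ outside a discrete subset of $T$, each $f\in\mathcal F$ has the same sign ($-$, $0$ or $+$) at all common zeros of $\mathcal G$ near $\xi(t)$.*

**Proof:** Reorder the coordinates so that $\xi_1,\dots,\xi_d$ is a transcendence basis of $\mathbb R(\xi)$ over $\mathbb R$. For $i>d$ let $g_i\in\mathbb R[X_1,\dots,X_d,X_i]$ be the minimal polynomial of $\xi_i$ over $\mathbb R(\xi_1,\dots,\xi_d)$, with denominators cleared. Let $\mathcal G$ consist of these $g_i$. We have $\partial_ig_i(\xi)\ne0$, and $g_i$ involves no other variable beyond $X_d$. This gives statement 1.

If $f(\xi)\neq0$ in $\mathcal M$, statement 2 follows by continuity at all $t$ with $f(\xi(t))\ne0$. Now let $f(\xi)=0$. The algebra

$$\mathbb R(X_1,\dots,X_d)[X_{d+1},\dots,X_N]/(\mathcal G)$$

is a tensor product of finite separable extensions, hence a product of fields. Evaluation at $\xi$ is the projection onto one factor. Multiply $f$ by the idempotent of this factor and clear denominators. We obtain a polynomial $h$ with $h(\xi)\neq0$ such that $hf$ lies in the ideal generated by $\mathcal G$ in $\mathbb R[X_1,\dots,X_N]$. So $f$ vanishes at the common zeros of $\mathcal G$ near $\xi(t)$ whenever $h(\xi(t))\ne0$. ■

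We come to the main step. Local extrema are understood relative to $\mathcal P$ and need not be strict. We use the following consequence of the o-minimality of the real exponential field [Wil96] and of analytic cell decomposition [DM94]: *every subset of $\mathbb R^N$ that is first-order definable from real constants, $+$, $\cdot$, $<$ and $\exp$ is a finite union of connected real analytic submanifolds.*

**Lemma 5:** *Let $\mathcal P\subseteq\mathrm{Prob}X$ be layered, and let $E$ be any real polynomial. Then*

$$F(P):=\sum_ip_i\log p_i+E(P)$$

*has only finitely many local maximum points and local minimum points on $\mathcal P$.*

**Proof:** Suppose that there are infinitely many local maximum points. The argument for minima is the same. Infinitely many of these points have the same support $X'\subseteq X$. Add to the definition of $S_L$ the conditions $p_i>0$ for $i\in X'$ and $p_i=0$ for $i\notin X'$. From now on, sums over $i$ run over $X'$. In this way $F$ becomes a function of $x_L$ which is analytic near $\mathcal S$.

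*Step 1: an arc of maxima.* The set of $x\in\mathcal S$ for which $P(x)$ is a local maximum point is definable, and $P$ takes infinitely many values on it. So $P$ is nonconstant on one of finitely many connected analytic submanifolds covering this set. Hence the set contains an analytic arc $\gamma:T\to\mathcal S$ along which $P$ is not constant. The function $F\circ\gamma$ has a local maximum at every point of $T$, so it is constant. We regard all coordinates as elements of $\mathcal M$ by restricting them to $\gamma$.

*Step 2: local equations.* For each $s<L$ choose $J_s^*\subseteq J_s$ such that $(y_l)_{l\in J_s^*}$ is a basis of the span of $(y_j)_{j\in J_s}$ in $\Lambda$. Let $J^*$ be the union of the sets $J_s^*$. For $j\in J_s\setminus J_s^*$ there are integers $n_j>0$ and $n_{jl}$, and a real number $c_j$, such that along $\gamma$

$$n_jy_j=c_j+\sum_{l\in J_s^*}n_{jl}y_l,\qquad z_j^{n_j}=e^{c_j}\prod_{l\in J_s^*}z_l^{n_{jl}}.\tag{4}$$

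After clearing denominators, these are polynomial equations in layer $s$ and in layer $s+1$ respectively.

Apply lemma 4 in each layer $s$ separately. For $\mathcal F$ take the polynomials defining $S_s$ together with those equations (4) that belong to layer $s$. We obtain sets $\mathcal G_s$ of polynomials in $x_s$. Consider the system

$$g(x_s)=0\quad(g\in\mathcal G_s,\ 0\le s\le L),\qquad y_l-\log z_l=0\quad(l\in J^*).\tag{5}$$

It holds along $\gamma$. For $t$ outside a discrete set, every solution of (5) near $\gamma(t)$ has $x_s\in S_s$ for all $s$, has all $z_j>0$, and satisfies (4). It therefore satisfies all links, and so it belongs to $\mathcal S$.

We claim that the gradients of the functions in (5) and the gradient of $F$, taken along $\gamma$, are linearly independent over $\mathcal M$. This claim finishes the proof. Indeed, some maximal minor is then a nonzero analytic function of $t$. So we can choose $t$ as above such that the functions in (5), together with $F$, form a submersion at $\gamma(t)$. There are then solutions of (5) arbitrarily close to $\gamma(t)$ at which $F$ is larger than at $\gamma(t)$, and others at which it is smaller. These solutions lie in $\mathcal S$, contradicting the choice of $\gamma$.

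*Step 3: the multipliers form a chain.* To prove the claim, suppose that

$$\mu\,\nabla F+\sum_{l\in J^*}\lambda_l\,\nabla(y_l-\log z_l)+\sum_{s}\sum_{g\in\mathcal G_s}\nu_g\,\nabla g=0\tag{6}$$

along $\gamma$, with coefficients in $\mathcal M$. Define elements of $V$ by

$$\tau_s:=\sum_{l\in J_s^*}\lambda_l\otimes y_l\quad(0\le s<L),\qquad\tau_{-1}:=0,\qquad\eta:=\sum_ip_i\otimes\log p_i .$$

Fix a layer $s$. For each coordinate $w$ of this layer, multiply the $w$-component of (6) by $dw\in\Omega$, and add the results. A polynomial $g\in\mathcal G_s$ contributes $\nu_g\,d(g(x_s))$, which is zero. What remains is

$$A\tau_s-B\tau_{s-1}=0\qquad\text{for }0\le s<L,\tag{7}$$

and, in the last layer,

$$\mu\Big(\sum_i(1+\log p_i)\,dp_i+d(E(P))\Big)-B\tau_{L-1}=0.\tag{8}$$

Since $\sum p_i=1$, we have

$$B\eta=\sum_idp_i=0.$$

Since $F$ is constant along $\gamma$, the product rule in $\Omega$ gives

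$$0=d\Big(\sum_ip_i\log p_i+E(P)\Big)=A\eta+\sum_i\log p_i\,dp_i+d(E(P)).$$

So the bracket in (8) equals $-A\eta$. Put $\tau_L:=-\mu\eta$. Then (8) reads $A\tau_L=B\tau_{L-1}$, and we also have $B\tau_L=0$. Together with (7), these are the equations (3). By lemma 3 all $\tau_s$ vanish. The $y_l$ with $l\in J_s^*$ are independent in $\Lambda$, so all $\lambda_l$ vanish. Moreover $\mu\eta=0$.

*Step 4: the Fisher information.* Choose $t_1\in T$ with $P'(t_1)\neq0$. The $\mathcal M$-linear map $V\to\mathcal M$ given by $f\otimes y\mapsto y'(t_1)f$ sends $\eta$ to the function

$$t\mapsto\sum_ip_i(t)\,\frac{p_i'(t_1)}{p_i(t_1)}.$$

The derivative of this function at $t_1$ is $\sum_ip_i'(t_1)^2/p_i(t_1)>0$. Hence $\eta\ne0$, and so $\mu=0$. Now (6) involves only the $\nu_g$, and these vanish by the first statement of lemma 4, applied in each layer. This proves the claim. ■

The layer condition entered in step 3. Because no polynomial involves two layers, the relation (6) splits into one equation for each layer, and the entropy supplies the last member of the chain.

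To count the maximum points we use Khovanskii's method [Kho91]. We need a version which keeps track of two different degrees, so we give the proof.

Fix $D\le N$. Say that a function on $\mathbb R^N$ has **type** $(r,\beta,n)$ if it is of the form $\Phi(x,e^{x_{i_1}},\dots,e^{x_{i_r}})$, where $\Phi$ is a polynomial of degree at most $\beta n$ in $x_1,\dots,x_D$ and of degree at most $\beta$ in its other arguments. The distinct indices $i_1,\dots,i_r$ are the same for all functions of a system. Sums, products and partial derivatives of such functions have a type $(r,\beta',n)$, with $\beta'$ independent of $n$.

**Lemma 6:** *There is a constant $c$, depending only on $N$, $r$ and $\beta$, such that the following holds for all $n\ge1$.*

1. *A system of $N$ functions of type $(r,\beta,n)$ has at most $cn^D$ nondegenerate zeros.*
2. *The zero set of one function of type $(r,\beta,n)$ has at most $cn^D$ connected components.*

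**Proof:** We use induction on $r$, for all $N$ and $\beta$ simultaneously. For $r=0$, statement 1 is the bihomogeneous Bézout theorem, which bounds the number of isolated zeros by $\binom ND(\beta n)^D\beta^{N-D}$, see [MS87].

Next we show that statement 1 implies statement 2 for the same $r$. Let $W_1,\dots,W_q$ be components of $W:=\{f=0\}$. As an analytic set, $W$ is locally connected, so each $W_\alpha$ and each $W\setminus W_\alpha$ is closed. The open sets

$$U_\alpha:=\{x:\operatorname{dist}(x,W_\alpha)<\operatorname{dist}(x,W\setminus W_\alpha)\}$$

are disjoint, and their boundaries miss $W$. Choose points $w_\alpha\in W_\alpha$ and a radius $R>1+\max|w_\alpha|$, and put $G:=Mf^2+|x|^2$. For large $M$ we have $G\ge G(w_\alpha)+1$ on the boundary of $U_\alpha\cap\{|x|<R\}$. Thus, for every small vector $v$, the function $G-\langle v,x\rangle$ has a local minimum in each $U_\alpha$. By Sard's theorem we may take $v$ to be a regular value of $\nabla G$. Then $\nabla G-v$ has at least $q$ nondegenerate zeros, and statement 1 bounds $q$.

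Finally, we show that statement 2 for $r-1$ implies statement 1 for $r$. In the given system replace one exponential $e^{x_i}$ by a new variable $w$. This gives functions $f_1,\dots,f_N$ on $\mathbb R^{N+1}$ with $r-1$ exponentials. Put $\psi:=we^{-x_i}$ and

$$\delta:=e^{x_i}\det(\nabla f_1,\dots,\nabla f_N,\nabla\psi).$$

The factor $e^{x_i}$ cancels, so $\delta$ also involves only $r-1$ exponentials. The set $\Gamma:=\{f_1=\dots=f_N=0,\ \delta\neq0\}$ is a one-dimensional manifold on which $\psi$ has no critical points. So each of its components contains at most one point with $\psi=1$. These points correspond exactly to the nondegenerate zeros of the original system. But $\Gamma$ is homeomorphic to the zero set of $\sum f_\alpha^2+(\tilde w\delta-1)^2$ in $\mathbb R^{N+2}$, where $\tilde w$ is another new variable. Statement 2 applies to this set. ■

We can now prove the main result.

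**Theorem 1: Discreteness Theorem**
*Let $\mathcal P$ be a compact layered experiment on a finite observation space, with algebraic dimension $D$. There is a constant $c$, depending only on $\mathcal P$, such that the following holds for all $k\ge0$ and $n\ge1$.*

1. *The risk $\kappa$ of the minimax strategy $Q^*$ of lemma 1 has finitely many local maximum points on $\mathcal P$. The set $Z$ of its global maximum points satisfies*
$$|Z|\le c\,(k+n)^D.$$
2. *Every least favorable prior is supported on $Z$. The least favorable priors form a nonempty convex polytope in $\mathrm{Prob}Z$.*
3. *If $\mathcal I(\varphi_j)\to\mathcal C$, then $\varphi_j(U)\to1$ for every open neighborhood $U$ of $Z$ in $\mathcal P$.*

**Proof:** By lemma 1, $\kappa/n$ is a function $F$ as in lemma 5. So it has finitely many local maximum points, and in particular $Z$ is finite. Statement 2 follows from lemma 1, because the conditions (1) are linear in $\varphi$. By (2) we have $\int(\mathcal C-\kappa)\,d\varphi_j\le\mathcal C-\mathcal I(\varphi_j)$. The continuous function $\mathcal C-\kappa$ is bounded away from zero on the compact set $\mathcal P\setminus U$, and statement 3 follows.

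It remains to bound $|Z|$. Filter the ring of polynomial functions on $\mathcal P$ by degree. The associated graded ring has dimension $D$ and is generated in degree one. By Noether normalization it is a finite module over the subring generated by $D$ linear forms $u_1(P),\dots,u_D(P)$. Choose finitely many polynomials $v_\alpha$ representing homogeneous generators of this module. Induction on the degree shows that on $\mathcal P$ we can write

$$E(P)=\sum_\alpha E_\alpha(u(P))\,v_\alpha(P),\qquad\deg E_\alpha\le k+n .$$

The linear forms and the $v_\alpha$ depend only on $\mathcal P$.

Every semialgebraic set is a projection of a real algebraic set: replace $g>0$ by $gw^2=1$, and form intersections by sums of squares and unions by products. So $\mathcal S$ is a projection of the zero set of one fixed polynomial in finitely many variables and the exponentials $e^{y_j}$.

Fix a support $X'\subseteq X$. Adjoin new variables $u=(u_1,\dots,u_D)$ and $\ell_i$ for $i\in X'$, and the equations

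$$u=u(P),\qquad p_i=e^{\ell_i}\ \ (i\in X'),\qquad p_i=0\ \ (i\notin X'),$$

$$\sum_{i\in X'}p_i\ell_i+\sum_\alpha E_\alpha(u)\,v_\alpha(P)=\frac{\mathcal C}{n}.$$

Take $u$ as the first $D$ variables. The sum of the squares of all the equations is then a function of type $(r,\beta,k+n)$, where $r$, $\beta$ and the number of variables do not depend on $k$ or $n$. The map $P$ sends its zero set onto the set of points of $Z$ with support $X'$. Since $Z$ is finite, $P$ is constant on each connected component of the zero set. Lemma 6 bounds the number of these components, and summation over $X'$ completes the proof. ■

For $k=0$ the theorem says that a compact layered experiment touches its smallest enclosing Kullback Leibler sphere in only finitely many points. Carathéodory's theorem gives one least favorable prior whose number of atoms is at most of the order of the dimension of the space of polynomials of degree at most $k+n$ on $\mathcal P$. This order is $(k+n)^D$. Theorem 1 gives the same order for the union of the supports of all least favorable priors, although with a much larger constant. We do not claim that this order is attained in a given family, nor that the least favorable prior is unique.

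The closest precedent that we know for the method is the work of Améndola and Rodriguez [AR26] on the modes of Gaussian mixtures. They also pass from infinitely many critical points to an analytic arc and then apply Ax's theorem, in their case by counting transcendence degrees. In our problem the maxima are subject to arbitrary layered constraints, and the multipliers are unknown functions. Lemma 3 and the positivity of the Fisher information take the place of the count. Tensors of the form $\sum p_i\otimes\log p_i$ occur in Cathelineau's work on the infinitesimal dilogarithm [Cat96].

## 3 Examples

We first show that the usual models for finitely many outcomes are layered. In all cases, theorem 1 applies to every sample size.

*Algebraic models.* Every compact semialgebraic subset of the simplex is layered with $L=0$. By the Tarski–Seidenberg theorem, this includes every continuous rational parametrization over a compact semialgebraic set. Examples are the Binomial and the truncated Geometric family of [KS97], latent class models, and discrete Bayesian networks with hidden variables. Singular points and parameters that are not identifiable cause no difficulty.

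For the full simplex we find that all capacity-achieving inputs of the multinomial channel with $m$ letters and $n$ trials lie on one set of $O(n^{m-1})$ points. Taking $n=1$ and $k$ arbitrary gives the corresponding statement for the estimation of a distribution from $k$ observations under Kullback Leibler loss.

*Exponential families.* Let $\Theta$ be compact and semialgebraic, let $y:\Theta\to\mathbb R^m$ be continuous and semialgebraic, and let $w_1,\dots,w_m>0$. Consider

$$P_\theta(i)=\frac{w_ie^{y_i(\theta)}}{\sum_jw_je^{y_j(\theta)}}.$$

Take the graph of $y$ as $S_0$, link $y_i$ to $z_i$, and define $S_1$ by $p_i\sum_jw_jz_j=w_iz_i$. This shows that the family is layered. It covers full and curved exponential families with arbitrary real sufficient statistics. One instance is logistic regression on a finite design with the coefficients restricted to a ball. Mixtures of a fixed number of such families, with freely varying weights, are layered as well: the weights are placed in layer $1$.

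*Networks.* Let an input $u$ be drawn from a fixed distribution $\pi$ on a finite set of vectors. Put $h_0(u):=u$ and

$$a_s(u):=W_sh_{s-1}(u)+b_s\quad(1\le s\le L),\qquad h_s(u):=\sigma(a_s(u))\quad(1\le s<L),$$

where $\sigma$ is the logistic function or $\tanh$, applied to each coordinate. Each pair $(W_s,b_s)$ ranges over its own compact semialgebraic set. The observation is the input together with a label, with distribution

$$P(u,i)=\pi(u)\,\frac{e^{a_{L,i}(u)}}{\sum_je^{a_{L,j}(u)}} .$$

Place $W_s$, $b_s$ and all $h_{s-1}(u)$ and $a_s(u)$ in layer $s-1$, and link the coordinates of $a_s(u)$ to their exponentials in layer $s$. Since $h_s(u)$ and $P$ are rational functions of these exponentials, the experiment is layered.

Thus every least favorable prior on the weights of such a network charges only finitely many different classifiers on the given inputs. The uniqueness assumption made in [GRC22] is not needed for this. Networks with ReLU activations and a softmax output are already covered by the previous example, and there shared weights and skip connections are allowed. Connections that bypass a logistic unit are not covered in general.

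We now turn to the limits of the theorem. The following example shows that analyticity is not enough.

**Proposition 1:** *Let $m=3$ and $k=0$. For every $n\ge1$ there is a closed real analytic curve $\mathcal P$ in the interior of the simplex which has a least favorable prior without atoms. Within a disc, this curve is defined by the links $p_i=e^{y_i}$ and one equation of the form*

$$\sum_ip_iy_i+E(P)=0,$$

*where $E$ is a polynomial.*

**Proof:** Let $O$ be the uniform distribution on $X$, and fix a small closed disc around $O$ in the interior of the simplex. Let $\mathcal Q$ be the set of distributions on $X^n$ which are invariant under permutations of the three letters and lie within distance $\varepsilon$ of $O^n$. This set is compact and convex.

For small $\varepsilon$ and $Q\in\mathcal Q$, the function $\kappa_Q(P)=\mathbb K(P^n,Q)$ is close to $n\mathbb K(P,O)$ in the $C^2$ norm on the disc. So it is uniformly strictly convex there. By symmetry, its gradient in the plane of the simplex vanishes at $O$.

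Let $\rho>0$ be small. For each unit vector $v$ in this plane there is then exactly one point $O+t(Q,v)v$ of the disc with $t(Q,v)>0$ and

$$\kappa_Q\big(O+t(Q,v)v\big)=\kappa_Q(O)+\rho .$$

The function $t$ is continuous, analytic in $v$, and uniformly of order $\sqrt\rho$. Let $\varphi_Q$ be the distribution of this point when $v$ is uniformly distributed on the unit circle. The permutations of the letters act orthogonally on the plane. So for small $\rho$ the map $Q\mapsto\int P^nd\varphi_Q$ sends $\mathcal Q$ continuously into itself. By Brouwer's theorem it has a fixed point $Q$.

Let $\mathcal P$ be the corresponding curve, and let $C$ be the constant value of $\kappa_Q$ on it. Every prior on $\mathcal P$ has $\mathcal I(\varphi)\le\int\kappa_Q\,d\varphi=C$. The strategy $Q$ is the mixture of $\varphi_Q$, so it is Bayes for $\varphi_Q$, and $\mathcal I(\varphi_Q)=C$. Hence $\varphi_Q$ is least favorable, and it has no atoms. The equation $(\kappa_Q-C)/n=0$ has the stated form. ■

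Thus theorem 1 becomes false as soon as one polynomial equation is allowed to involve two adjacent layers. The observation space in this example is finite and so has no continuous symmetries. The argument from analyticity in [MTAM18] therefore needs an additional hypothesis, and the layer condition provides one.

The other two restrictions cannot be dropped either. For the mean of a bivariate standard normal distribution restricted to a disc, the observation space is infinite, and the least favorable prior is spread over circles [SB95]. If we replace $\mathbb K(P,Q)$ by $|P-Q|^2$ and take $k=0$ and $n=1$, then the uniform prior on a Euclidean circle in the simplex is least favorable, although this experiment is algebraic. In that case the sphere of the loss is itself an admissible model, which lemma 5 rules out for Kullback Leibler spheres containing a curve.
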